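\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\ccA{{\cal A}}
\def\ccP{{\cal P}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{\bf Bernoulli sums in $\R^d$: $O(d)$ terms approximate all expected norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the terms of any finite Bernoulli sum in $\R^d$ can be grouped into at most $C(\delta)d$ signed blocks, with one random sign for each block, so that the expected norm changes by a factor between $1-\delta$ and $1+\delta$. The same blocks work for all norms. The dependence on $d$ is optimal, while our $C(\delta)$ is doubly exponential in $1/\delta$. The proof rests on a dimension-free comparison theorem for Bernoulli processes on finite sets, with a constant arbitrarily close to one. It assumes that truncated increments, and the free energies built from them, can be compared at each scale separately.
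\end{abstract}

\section{Introduction}

Let $\va_i$ be independent random signs and $g_i$ independent standard normal variables. For a bounded set $T\subset\R^n$ put
$$
X_t=\sum_i t_i\va_i,\qquad b(T)=\E\sup_{t\in T}X_t,\qquad g(T)=\E\sup_{t\in T}\sum_i t_ig_i.
$$
The letter $L$ denotes universal constants, which may change from line to line.

Two facts make the Gaussian case easy to handle. The first is the Sudakov--Fernique inequality: $g(f(T))\ls g(T)$ for every Euclidean contraction $f$, with no constant lost. The second is that a Gaussian sum in $\R^d$, however long, has the law of a sum with $d$ terms. We look for counterparts of both facts for random signs.

Comparison up to a constant is by now well understood. Bednorz \cite{Bed} deduced from the Bernoulli theorem \cite{BL} that $b(f(T))$ is at most a constant times $b(T)$ when the increments of $f$ are dominated at every level of truncation; see also \cite{BM1}. His motivation was the question of Oleszkiewicz whether weak domination of Bernoulli series implies domination of expected norms. Bednorz and Martynek \cite{BM2} have recently answered it in the affirmative, with the constant $64\sqrt3$, using a theorem of Zhao. All these results lose a fixed factor, however close the two processes are.

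The second fact fails for signs if taken literally. Even the order of $\E\|\sum_i\va_ix_i\|$ is not determined by the covariance, as the space $\ell_\infty^d$ shows. Our main result says that the fact nevertheless holds approximately.

\begin{theo}\label{thm:main}
Let $0<\delta<1$ and $x_1,\ldots,x_n\in\R^d$. There exist a partition $I_1,\ldots,I_m$ of $\{1,\ldots,n\}$ and signs $\sigma_i=\pm1$, with
$$
m\ls C(\delta)d,\qquad C(\delta)=\exp\exp(L/\delta),
$$
such that the sums
$$
S=\sum_{i=1}^n\va_ix_i,\qquad S'=\sum_{j=1}^m\va_jy_j,\quad\mbox{where}\quad y_j=\sum_{i\in I_j}\sigma_ix_i,
$$
satisfy, for every seminorm $\|\cdot\|$ on $\R^d$,
$$
(1-\delta)\E\|S\|\ls\E\|S'\|\ls(1+\delta)\E\|S\|.
$$
More generally, for every convex function $F$ which is $1$-Lipschitz with respect to $\|\cdot\|$,
\begin{equation}\label{eq:main}
|\E F(S')-\E F(S)|\ls\delta\,\E\|S\|.
\end{equation}
Moreover $(1-\delta)\,\mathrm{Cov}(S)\ls\mathrm{Cov}(S')\ls(1+\delta)\,\mathrm{Cov}(S)$.
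\end{theo}

The order $d$ is optimal, since the $y_j$ must have the same span as the $x_i$. We know of no earlier bound linear in $d$, even with a large constant in place of $1+\delta$. We do not know the right dependence on $\delta$.

In terms of processes, the theorem is a reduction of dimension which preserves $b$ on all subsets of a subspace.

\begin{coro}
Let $0<\delta<1$ and let $E\subset\R^n$ be a subspace of dimension $d$. There is a linear map $f:E\to\R^m$, $m\ls C(\delta)d$, such that $|b(f(T))-b(T)|\ls2\delta\, b(T)$ for all nonempty bounded $T\subset E$.
\end{coro}
\begin{dwd}
Choose $x_i\in\R^d$ so that $Qz=(\la z,x_i\ra)_{i\ls n}$ maps $\R^d$ onto $E$, and let $f(t)_j=\sum_{i\in I_j}\sigma_it_i$. After a translation $0\in T$. Apply (\ref{eq:main}) to $F(x)=\sup_{Qz\in T}\la z,x\ra$ and $\|x\|=\sup_{Qz\in T-T}\la z,x\ra$, noting that $\E\|S\|=2b(T)$.
\end{dwd}

The theorem also turns estimates that depend on the number of terms into estimates that depend on the dimension, with almost no loss. Here is an example.

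\begin{coro}
The supremum of $\E\|\sum_ig_ix_i\|/\E\|\sum_i\va_ix_i\|$ over all norms on $\R^d$ and all finite nonzero families $(x_i)$ equals $(1+o(1))\sqrt{2\log d}$ as $d\to\infty$.
\end{coro}
\begin{dwd}
By the comparison of covariances and the contraction principle,
$$
\sqrt{1-\delta}\,\E\Big\|\sum_ig_ix_i\Big\|\ls\E\Big\|\sum_{j\ls m}g_jy_j\Big\|\ls\E\max_{j\ls m}|g_j|\;\E\|S'\|\ls(1+\delta)\sqrt{2\log(2m)}\,\E\|S\|.
$$
Let $d\to\infty$ and then $\delta\to0$. The unit vectors of $\ell^d_\infty$ give the lower bound.
\end{dwd}

Theorem \ref{thm:main} resembles the linear-size sparsification of quadratic forms \cite{BSS} and of $L_p$ norms \cite{Lp}. There one keeps $O(d)$ of the original vectors and rescales them. Here this cannot work, even up to a constant. Let the family $(x_i)$ contain each unit vector of $\R^d$ exactly $d$ times. Suppose that $S'=\sum_i\lambda_i\va_ix_i$ has at most $Cd$ nonzero terms and that all its expected seminorms are within a factor $C$ of those of $S$. Then each coordinate of $S'$ has variance at most $LC^2d$. At least half of the coordinates involve at most $2C$ terms, so they are bounded by $LC^{3/2}\sqrt d$. The expected maximum of the same coordinates of $S$ is of order $\sqrt{d\log d}$, a contradiction for large $d$.

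Summing over signed blocks is the operation known as CountSketch \cite{CW}. It has been studied, together with related sparse maps, as a way to preserve Euclidean norms; see \cite{BDN,Hei}. In our setting that controls only the covariance. To control suprema we need a comparison theorem that loses almost nothing. As in \cite{Bed}, it is stated in terms of truncated coefficients. For $u\in\R$ and $v\in\R^n$ let
$$
\kappa(u)=\max\{-1,\min\{u,1\}\},\qquad\psi(u)=\min\{u^2,|u|^{1/2}\},
$$
and put $\kappa(v)=(\kappa(v_i))_i$, $\Psi(v)=\sum_i\psi(v_i)$. For a finite family of vectors $(v_t)_{t\in A}$ and $a\in\R^A$ define the free energy
$$
\Phi_R\big(a,(v_t)_{t\in A}\big)=\E\log\sum_{t\in A}\exp\big(a_t+R\la\kappa(v_t),\va\ra\big).
$$

\begin{theo}\label{thm:comp}
Let $T\subset\R^n$ be finite, $f:T\to\R^m$, $C\gs1$ and $R=2^M$, where $M\gs1$ is an integer. Suppose that whenever $s\in T$, $r>0$, $0<p\ls\log(2|T|)$ and $\emptyset\ne A\subset\{t\in T:\Psi((t-s)/r)\ls p\}$, we have
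\begin{equation}\label{h1}
\Psi\Big(\frac{f(t)-f(s)}r\Big)\ls Cp\quad\mbox{for all }t\in A
\end{equation}
and, for all $a\in\R^A$,
\begin{equation}\label{h2}
\Big|\Phi_R\Big(a,\Big(\frac{f(t)-f(s)}r\Big)_{t\in A}\Big)-\Phi_R\Big(a,\Big(\frac{t-s}r\Big)_{t\in A}\Big)\Big|\ls CRp.
\end{equation}
Then for all $a\in\R^T$
$$
\Big|\E\max_{t\in T}(a_t+X_{f(t)})-\E\max_{t\in T}(a_t+X_t)\Big|\ls\frac{LC}M\,b(T).
$$
\end{theo}

By (\ref{h1}) and Jensen's inequality, the left side of (\ref{h2}) is always at most $CR^2p/2$. So for $M=1$ condition (\ref{h2}) is automatic, and we get a comparison up to a constant, of the kind proved in \cite{Bed}. For large $M$ one has to gain a factor of order $R$ over this trivial bound. This is a question about a smooth function with bounded coefficients, and it can be treated by differentiation.

Several ideas in the proofs come from earlier work. Cutting coefficients by size and giving the pieces independent signs goes back to Talagrand's chopping maps \cite{Tal2}. The encoding in Lemma \ref{lem:ent} is adapted from Lovett, Wu and Zhang \cite{LWZ}. Interpolation of free energies is standard in Gaussian comparison \cite{Cha}, and free energies at dyadic temperatures are also used in \cite{BM2}. Reducing the number of terms by a fixed proportion at a time follows \cite{Tal1}. The division into light and heavy pairs in Proposition \ref{prop:pair} is due to Kahn and Szemer\'edi \cite{FKS}, and the greedy step there is a form of the classical mistake bound for the perceptron.

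\section{Proof of the comparison theorem}

The following properties of $\Psi$ are checked coordinate by coordinate:
\begin{gather*}
\|\kappa(v)\|_2^2\ls\Psi(v)\ls\|v\|_2^2,\qquad|\{i:|v_i|\gs1\}|\ls\Psi(v),\\
\Psi(v+w)\ls4\Psi(v)+4\Psi(w),\qquad\sum_{j\in\Z}2^{-j}\Psi(2^jv)\ls L\|v\|_1.
\end{gather*}

We use two known results. The first combines the Bernoulli theorem \cite{BL} with the majorizing measure theorem \cite{Tal2}. For finite $T\subset\R^n$ there are decompositions $t=t'+t''$, $t\in T$, and partitions $\ccP_k$ of $T$ with $|\ccP_k|\ls2^{2^k}$ such that
\begin{equation}\label{eq:BL}
\|t'\|_1+\sum_{k\gs0}2^{k/2}\Delta_k(t)\ls Lb(T),\qquad t\in T.
\end{equation}
Here $\Delta_k(t)$ is the Euclidean diameter of $\{s'':s\in P\}$, where $t\in P\in\ccP_k$. The second is Talagrand's concentration inequality \cite[Chapter 4]{Led}: if $G:\R^n\to\R$ is convex and $\ell$-Lipschitz in the Euclidean norm, then
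\begin{equation}\label{eq:conc}
\E\exp\big(\lambda(G(\va)-\E G(\va))\big)\ls\exp(L\lambda^2\ell^2),\qquad\lambda\in\R.
\end{equation}

A \emph{weighted partition} of $T$ is a partition $\ccA$ together with numbers $p_A>0$ such that $\sum_{A\in\ccA}e^{-p_A}\ls1$. We write $p(t)=p_A$ for $t\in A$. The common refinement of two weighted partitions, with the weights added, is again a weighted partition. For any random variables $Z_A$, Jensen's inequality gives
\begin{equation}\label{eq:union}
\E e^{Z_A}\ls e^{cp_A}\ \mbox{ for all }A\in\ccA\quad\Longrightarrow\quad\E\max_{A\in\ccA}\big(Z_A-(c+1)p_A\big)\ls0.
\end{equation}

We first index the partitions in (\ref{eq:BL}) by the level of truncation.

\begin{lema}\label{lem:tree}
Let $T$ be finite with $b(T)=1/4$. There are weighted partitions $\ccA_j$, $j\in\Z$, with weights $p_j(t)$, and maps $\pi_j:T\to T$ constant on the sets of $\ccA_j$, such that $\ccA_j=\{T\}$ for $j\ls0$ and, for all $t\in T$,
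$$
\Psi\big(2^j(t-\pi_j(t))\big)\ls p_j(t)\ls\log(2|T|),\qquad\sum_{j\in\Z}2^{-j}p_j(t)\ls L.
$$
\end{lema}
\begin{dwd}
We let $\pi_j$ choose a point in each set of $\ccA_j$. Khinchine's inequality gives $b(T)\gs\frac12\E|X_t-X_s|\gs\|t-s\|_2/(2\sqrt3)$, so $T$ has diameter at most $1$. Also $|T|\gs2$. For $j\ls0$ we may therefore take $p_j=4^j$.

For $j\gs1$ let $k_j(t)$ be the least $k\gs0$ with $2^j\Delta_k(t)\ls2^{k/2}$, and let $l_j(t)=\lceil\Psi(2^jt')\rceil$. Put two points in the same set if they have the same value $k$ of $k_j$, the same value $l$ of $l_j$, and lie in the same set of $\ccP_k$. For two such points
$$
\Psi(2^j(t-s))\ls4\cdot2^k+32l\ls32(2^k+l),
$$
and we take the last number as the weight. Then
$$
\sum_Ae^{-p_A}\ls\sum_{k,l\gs0}2^{2^k}e^{-32(2^k+l)}\ls\frac12.
$$
Now split each set of weight larger than $\log(2|T|)$ into singletons of weight $\log(2|T|)$. This adds at most $1/2$ to the sum and does not increase $p_j(t)$.

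We have $\sum_{j\gs1}2^{-j}l_j(t)\ls1+L\|t'\|_1$. If $k_j(t)=k\gs1$, then $2^{-j}<2^{-(k-1)/2}\Delta_{k-1}(t)$. Summing a geometric series for each $k$, we get
$$
\sum_{j\gs1}2^{k_j(t)-j}\ls1+4\sum_{k\gs0}2^{k/2}\Delta_k(t).
$$
It remains to use (\ref{eq:BL}).
\end{dwd}

The next two lemmas concern maxima of functions that each depend on few signs. Neither the size nor the number of these functions enters the estimates, which is what lets us handle the $\ell^1$ part of the process.

\begin{lema}\label{lem:dec}
Let $A$ be finite and $p>0$. For $t\in A$ let $h_t:\{-1,1\}^n\to\R$ depend only on the coordinates in a set $I_t$ with $|I_t|\ls p$, and let $v_t\in[-1,1]^n$ satisfy $\|v_t\|_2^2\ls p$. Put
$$
\Theta(\va,\xi)=\max_{t\in A}\big(h_t(\va)+\la v_t,\xi\ra\big).
$$
If $\xi$ is an independent copy of $\va$, then for either choice of sign
$$
\E\exp\big(\pm\tfrac12(\Theta(\va,\va)-\Theta(\va,\xi))\big)\ls e^{Lp}.
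$$
\end{lema}
\begin{dwd}
We may assume that $v_t$ vanishes on $I_t$, since this changes $\Theta$ by at most $p$. Let $\bar\Theta=\E_\xi\Theta(\va,\xi)$. By (\ref{eq:conc}) applied in $\xi$,
\begin{equation}\label{d1}
\E e^{\lambda(\Theta(\va,\xi)-\bar\Theta)}\ls e^{L\lambda^2p},\qquad\lambda\in\R.
\end{equation}
By the Cauchy--Schwarz inequality it thus suffices to prove $\E e^{\pm(\Theta(\va,\va)-\bar\Theta)}\ls e^{Lp}$.

The set $J=\{i:\xi_i\ne\va_i\}$ is uniformly distributed and independent of $\va$. Let $A_J=\{t:I_t\cap J=\emptyset\}$. On the event $\Omega=\{A_J\ne\emptyset\}$ put
$$
G=\max_{t\in A_J}\big(h_t(\va)+\la v_t,\va\ra\big),\qquad G'=\max_{t\in A_J}\big(h_t(\va)+\la v_t,\xi\ra\big).
$$
Condition on $J$ and on the signs $\va_i$, $i\notin J$. Then $G$ and $G'$ are the values of one convex $\sqrt p$-Lipschitz function at $(\va_i)_{i\in J}$ and at $(-\va_i)_{i\in J}$. They have the same conditional mean, so (\ref{eq:conc}) and the Cauchy--Schwarz inequality give
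\begin{equation}\label{d2}
\E1_\Omega e^{\lambda(G-G')}\ls e^{L\lambda^2p},\qquad\lambda\in\R.
\end{equation}

Fix $\va$ and a point at which $\Theta(\va,\va)$ is attained. With probability at least $2^{-p}$ this point belongs to $A_J$, and then $G=\Theta(\va,\va)$. Since $G'\ls\Theta(\va,\xi)$,
$$
e^{\Theta(\va,\va)-\bar\Theta}\ls2^p\,\E_\xi1_\Omega e^{G-G'}e^{\Theta(\va,\xi)-\bar\Theta}.
$$
By (\ref{d1}) and (\ref{d2}) with $\lambda=2$, the expectation of the right side is at most $e^{Lp}$.

For the other sign, fix $\va$ again and define, for $0\ls k\ls n$,
$$
W_k=\max_{t\in A}\Big(e^{h_t(\va)+\la v_t,\xi\ra}\prod_{i\in I_t,\,i\ls k}9\cdot1_{\{\xi_i=\va_i\}}\Big).
$$
We claim that $\E_\xi W_{k-1}\ls\E_\xi W_k$. Fix all $\xi_i$ with $i\ne k$. Let $\alpha$ be the largest term of $W_{k-1}$ with $k\in I_t$; it does not depend on $\xi_k$. Let $\beta_\pm$ be the largest of the other terms when $\xi_k=\pm\va_k$. Empty maxima are taken to be $0$. We have $\beta_+\ls e^2\beta_-$, and we need
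$$
\max\{\alpha,\beta_+\}+\max\{\alpha,\beta_-\}\ls\max\{9\alpha,\beta_+\}+\beta_-.
$$
This is clear if $\alpha\ls\beta_-$. Otherwise the left side is at most $(e^2+1)\alpha\ls9\alpha$. The claim follows, and it gives
$$
e^{\bar\Theta}\ls\E_\xi W_0\ls\E_\xi W_n\ls9^p\,\E_\xi1_\Omega e^{G'}.
$$
Since $G\ls\Theta(\va,\va)$, we conclude that $\E e^{\bar\Theta-\Theta(\va,\va)}\ls9^p\,\E1_\Omega e^{G'-G}\ls e^{Lp}$.
\end{dwd}

We write $H$ for the Shannon entropy, with natural logarithms, and we fix a linear order on $T$ to break ties.

\begin{lema}\label{lem:ent}
Let $\ccA$ be a weighted partition of a finite set $T$. For $t\in A\in\ccA$ let $U_t=G_A(\va)+h_t(\va)$, where $G_A$ is arbitrary and $h_t$ depends only on the coordinates in a set $I_t$ with $|I_t|\ls p_A$. If $\tau$ is the first point at which $\max_tU_t$ is attained, then $H(\tau)\ls5\E p(\tau)$.
\end{lema}
\begin{dwd}
Let $J$ be a uniformly distributed subset of $\{1,\ldots,n\}$, independent of $\va$, and let $\rho=(J,\va_J)$. For fixed $J$ the vectors $\va_J$ and $\va_{J^c}$ are independent, so their mutual informations with $\tau$ add up to at most $H(\tau)$. Averaging over $J$ gives $2(H(\tau)-H(\tau|\rho))\ls H(\tau)$, that is,
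$$
H(\tau)\ls2H(\tau|\rho).
$$

The values of $\rho$ are partial assignments of signs. One with a domain of size $k$ has probability $2^{-n-k}$. Call $t$ \emph{possible} for a partial assignment $\alpha$ if $\tau=t$ for some extension of $\alpha$ to all coordinates.

Fix $A\in\ccA$. For each pair $(\alpha,t)$ with $t\in A$ possible for $\alpha$, choose such an extension and let $\beta$ be its restriction to $\mathrm{dom}\,\alpha\cup I_t$. Then $t$ is the first maximizer of $h_s(\beta)$ among the points $s\in A$ with $I_s\subset\mathrm{dom}\,\beta$. Hence $\beta$ determines $t$. Together with the set $I=\mathrm{dom}\,\beta\setminus\mathrm{dom}\,\alpha\subset I_t$ it also determines $\alpha$, and $\P(\rho=\alpha)=2^{|I|}\P(\rho=\beta)$. Summing over $I$ and $\beta$, we see that the expected number of points of $A$ possible for $\rho$ is at most $3^{p_A}$.

Let $Z$ be the sum of $(3e)^{-p(t)}$ over all $t$ possible for $\rho$. Then $\E Z\ls\sum_Ae^{-p_A}\ls1$. Compare the conditional law of $\tau$ with the probabilities $(3e)^{-p(t)}/Z$. Since relative entropy is nonnegative,
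$$
H(\tau|\rho)\ls\E\log\big(Z(3e)^{p(\tau)}\big)\ls\log(3e)\,\E p(\tau),
$$
and $2\log(3e)<5$.
\end{dwd}

We now prove Theorem \ref{thm:comp}. The scales are cut into windows of length $M$. We give each window its own signs and then exchange the windows one at a time. All errors are charged to the ends of the windows, which make up a fraction $1/M$ of the scales.

\begin{dwd}
We may assume that $|T|\gs2$ and, by homogeneity, that $b(T)=1/4$. For processes indexed by $T$ write $U\preceq V$ if
$$
\E\max_t(a_t+U_t)\ls\E\max_t(a_t+V_t)\quad\mbox{for all }a\in\R^T.
$$
This relation is transitive. It is preserved if we add to both sides the same deterministic function, or the same independent process.

Take the partitions of Lemma \ref{lem:tree} with the larger weights $q_j=Cp_j$, and put $w_j=2^{-j}q_j$. Let $f^0(t)=t$ and $f^1(t)=f(t)$. For $\nu=0,1$ and $j'=j+M$ define
$$
v^\nu_j(t)=\kappa\big(2^j(f^\nu(t)-f^\nu(\pi_j(t)))\big),\qquad z_j^\nu(t)=2^{-j}v_j^\nu(t)-2^{-j'}v^\nu_{j'}(t).
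$$
By Lemma \ref{lem:tree} and (\ref{h1}), $\|v_j^\nu(t)\|_2^2\ls q_j(t)$, and the truncation in $v_j^\nu(t)$ affects at most $q_j(t)$ coordinates. Let $\ccA$ be the common refinement of $\ccA_j$ and $\ccA_{j'}$, with weights $q_j+q_{j'}$. Outside at most $q_j(t)+q_{j'}(t)$ coordinates, $z^\nu_j(t)$ agrees with $f^\nu(\pi_{j'}(t))-f^\nu(\pi_j(t))$, which is constant on the sets of $\ccA$. Therefore for any $a\in\R^T$
\begin{equation}\label{eq:junta}
a_t+\la z_j^\nu(t),\va\ra=G_A(\va)+h_t(\va),\qquad t\in A\in\ccA,
\end{equation}
where $h_t$ depends on at most $q_j(t)+q_{j'}(t)$ signs.

\medskip
\emph{Step 1: separating the windows.} Let $\xi$ be an independent copy of $\va$ and put
$$
U_t=2^{-j}\la v^\nu_j(t),\va\ra,\qquad V_t=\la z^\nu_j(t),\va\ra+2^{-j'}\la v^\nu_{j'}(t),\xi\ra.
$$
We claim that
\begin{equation}\label{s1}
U\preceq V+L(w_j+w_{j'}),\qquad V\preceq U+L(w_j+w_{j'}).
\end{equation}
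Note that $U$ is obtained from $V$ by setting $\xi=\va$. Fix $a$, and for $A\in\ccA$ of weight $q_A$ let
$$
Z_A=2^{j'-1}\Big(\max_{t\in A}(a_t+U_t)-\max_{t\in A}(a_t+V_t)\Big).
$$
The term $G_A$ of (\ref{eq:junta}) cancels in this difference, so Lemma \ref{lem:dec} gives $\E e^{\pm Z_A}\ls e^{Lq_A}$. By (\ref{eq:union}), $\E\max_A(\pm Z_A-Lq_A)\ls0$. Since $2^{-j'}q_A\ls w_j+w_{j'}$ on $A$, this proves (\ref{s1}).

\medskip
\emph{Step 2: exchanging one window.} We claim that
\begin{equation}\label{s2}
\la z^1_j,\va\ra\preceq\la z_j^0,\va\ra+L(w_j+w_{j'}).
\end{equation}
Put $U_t^\nu=R\la v_j^\nu(t),\va\ra$, $V_t^\nu=\la v^\nu_{j'}(t),\va\ra$ and $W_t=Rq_j(t)+q_{j'}(t)$. After multiplication by $2^{j'}$, the claim says that for a universal $L_0$ and all $a\in\R^T$
\begin{equation}\label{s2a}
\E\max_t(a+U^1-V^1-L_0W)_t\ls\E\max_t(a+U^0-V^0)_t.
\end{equation}
Let $\tau$ be the first maximizer on the left and let $\mu$ be its law. By (\ref{eq:junta}) and Lemma \ref{lem:ent}, $H(\tau)\ls5\E W_\tau$, whatever the value of $L_0$. For a process $Z$ write $\Lambda(Z)=\E\log\sum_t\mu(t)e^{Z_t}$. Then
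\begin{equation}\label{s2b}
\E Z_\tau\ls\Lambda(Z)+H(\tau),\qquad\Lambda(\pm V^\nu-W)\ls0.
\end{equation}
The first inequality follows by keeping only the term $t=\tau$. The second follows from Jensen's inequality and $\E\exp(\pm V^\nu_t)\ls\exp(q_{j'}(t)/2)$.

Now let $c\in\R^T$. For each $A\in\ccA_j$ with $\mu(A)>0$ put
$$
\Gamma_A^\nu=\log\sum_{t\in A}\mu(t)\exp(c_t+U^\nu_t),
$$
and let $q_A$ now denote the value of $q_j$ on $A$. The function $\Gamma_A^\nu$ of the signs is convex and $R\sqrt{q_A}$-Lipschitz. Assumption (\ref{h2}), applied to $\{t\in A:\mu(t)>0\}$ with $r=2^{-j}$, gives $\E\Gamma^1_A\ls\E\Gamma^0_A+Rq_A$. Hence by (\ref{eq:conc}) and the Cauchy--Schwarz inequality
$$
\E\exp\big((\Gamma_A^1-\Gamma_A^0)/R\big)\ls e^{Lq_A}.
$$
By (\ref{eq:union}), the variable $\zeta=\max_A(\Gamma^1_A-\Gamma^0_A-L_1Rq_A)$ has $\E\zeta\ls0$ for a universal $L_1$. We have $\log\sum_A\exp(\Gamma_A^1-L_1Rq_A)\ls\zeta+\log\sum_A\exp\Gamma_A^0$ and $W\gs Rq_j$, so
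$$
\Lambda(c+U^1-L_1W)\ls\Lambda(c+U^0).
$$

Take $c=a-W$ and $L_0=L_1+12$. The left side of (\ref{s2a}) equals
$$
\E(c+U^1-L_1W)_\tau+\E(-V^1-W)_\tau-10\E W_\tau.
$$
By (\ref{s2b}) and $2H(\tau)\ls10\E W_\tau$, this is at most
$$
\Lambda(a-W+U^0)\ls\E\max_t(a+U^0-V^0)_t+\Lambda(V^0-W).
$$
The last term is nonpositive, which proves (\ref{s2a}).

\medskip
\emph{Step 3: averaging over the position of the windows.} Fix $k\in\{0,\ldots,M-1\}$. Choose $j_0\ls0$, $j_0\equiv k\pmod M$, so negative that no truncation occurs in $v^\nu_{j_0}$. Then $2^{-j_0}\la v^\nu_{j_0}(t),\va\ra$ differs from $X_{f^\nu(t)}$ by a centered variable that does not depend on $t$. Such a variable has no effect on $\preceq$.

Let $j_l=j_0+lM$ and let $\va^0,\va^1,\ldots$ be independent sequences of signs. Applying (\ref{s1}) $N$ times, we compare $X_{f^\nu(t)}$ in both directions with
$$
\sum_{l=0}^{N-1}\la z^\nu_{j_l}(t),\va^l\ra+2^{-j_N}\la v^\nu_{j_N}(t),\va^N\ra,
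$$
with an error of at most $L\sum_lw_{j_l}(t)$. The last term is bounded by $2^{-j_N}\max\{n,m\}$ in absolute value. We exchange the other terms one at a time by (\ref{s2}) and let $N\to\infty$. This gives, for all $a\in\R^T$,
$$
\E\max_t\Big(a_t+X_{f(t)}-L\sum_{j\equiv k\ (\mathrm{mod}\ M)}w_j(t)\Big)\ls\E\max_t(a_t+X_t).
$$
Average over $k$ and use the convexity of the maximum. Since $\sum_jw_j(t)\ls LC$ for every $t$, we obtain
$$
\E\max_t(a_t+X_{f(t)})\ls\E\max_t(a_t+X_t)+\frac{LC}M.
$$
All three steps remain valid with $f^0$ and $f^1$ interchanged, and this gives the reverse inequality.
\end{dwd}

\section{Proof of the main result}

We shorten the sum by repeatedly replacing pairs of vectors $x_i,x_{i'}$ with $x_i\pm x_{i'}$. The first task is to find a pairing under which partners hardly interact, for all functionals at once. For $\alpha,\beta\in\R$ let
$$
\chi(\alpha,\beta)=|\kappa(\alpha)\kappa(\beta)|\big(|\kappa(\alpha)|+|\kappa(\beta)|\big).
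$$

\begin{prop}\label{prop:pair}
There is a universal constant $K_0$ with the following property. Let $E\subset\R^n$ be a subspace, $D\gs\max\{1,\dim E\}$ and $K=n/D\gs K_0$. Then there are disjoint sets $J_1,J_2\subset\{1,\ldots,n\}$ of size $N=\lfloor n/4\rfloor$, a bijection $i\mapsto i'$ of $J_1$ onto $J_2$ and signs $(\sigma_i)_{i\in J_1}$ such that
\begin{equation}\label{eq:pair}
\Big|\sum_{i\in J_1}\sigma_i\kappa(v_i)\kappa(w_{i'})\Big|+\sum_{i\in J_1}\chi(v_i,w_{i'})\ls LK^{-1/40}p
\end{equation}
whenever $0<p\ls D$ and $v,w\in E$ satisfy $\Psi(v),\Psi(w)\ls p$.
\end{prop}
\begin{dwd}
Put $\theta=K^{-1/20}$. By the choice of $K_0$ we may assume that $\theta$ is smaller than any given universal constant and that $n\ls5N$. Let $P$ be the orthogonal projection onto $E$, with columns $P_i$. Since $\sum_i\|P_i\|_2^2\ls D$, we can choose $J_1,J_2$ so that
$$
\|P_i\|_2^2\ls2/K\quad\mbox{for }i\in J=J_1\cup J_2.
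$$

For a set of indices $I$ let $E_I=\mathrm{span}\{P_i:i\in I\}$. Call a set \emph{$k$-simple} if it has the form $\{i:|u_i|\gs1\}$ with $u\in E_I$ and $|I|\ls k$. For $k<1$ only the empty set is $k$-simple. For fixed $I$, the sets $\{(i,\pm):\pm u_i\gs1\}$, $u\in E_I$, form a class of VC dimension at most $|I|$ on $2n$ points. By Sauer's lemma, for $1\ls k\ls n$ there are at most $(2en/k)^{2k}$ sets which are $k$-simple.

\medskip
\emph{Step 1: level sets are close to simple sets.} Let $v\in E$ and $\Psi(v)\ls p$. Start with $I=\{i:|v_i|>\sqrt K\}$. Then $|I|\ls K^{-1/4}p$. Since $v=Pv$ and $P(v1_I)\in E_I$,
$$
\mathrm{dist}(v,E_I)^2\ls\sum_{i\notin I}v_i^2\ls K^{3/4}p.
$$
We enlarge $I$ in stages $r=1,\frac12,\frac14,\ldots$ Let $u$ denote the orthogonal projection of $v$ onto the current $E_I$. At stage $r$, as long as $|v_i-u_i|>r/4$ for some $i\in J$, we add one such $i$ to $I$. Since $v_i-u_i=\la v-u,P_i\ra$, each addition lowers $\mathrm{dist}(v,E_I)^2$ by at least $Kr^2/32$. If $l_r$ indices are added at stage $r$, it follows that $\sum_rr^2l_r\ls32K^{-1/4}p$.

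At the end of stage $r$ put $k_r(v)=|I|$ and $B_r(v)=\{i:|u_i|\gs3r/4\}$. This set is $k_r(v)$-simple, and for $i\in J$
$$
|v_i|\gs r\ \Longrightarrow\ i\in B_r(v)\ \Longrightarrow\ |v_i|\gs r/2.
$$
Let $s_r(v)=|\{i:|v_i|\gs r/2\}|$. Summing geometric series, we get
\begin{equation}\label{p1}
\sum_rr^2k_r(v)\ls44\theta^5p,\qquad\sum_rr^2s_r(v)\ls6p.
\end{equation}

\medskip
\emph{Step 2: the bijection.} Write $e(B,B')=|\{i\in J_1\cap B:i'\in B'\}|$. We show that a uniformly distributed bijection satisfies, with positive probability,
\begin{equation}\label{p2}
e(B,B')\ls\theta s+40k
\end{equation}
for all $k\gs0$, all $0\ls s\ls\theta^5N$ and all $k$-simple sets $B,B'$ with $|B\cap J|,|B'\cap J|\ls s$.

Suppose that (\ref{p2}) fails with $e(B,B')=l$. Then $1\ls l\ls\theta^5N$, both sets are nonempty and $(l/40)$-simple, and each has at most $l/\theta$ points in $J$. For a fixed pair of such sets
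$$
\P\big(e(B,B')\gs l\big)\ls\binom{|B\cap J_1|}l\Big(\frac{|B'\cap J_2|}N\Big)^l\ls\Big(\frac{el}{\theta^2N}\Big)^l\ls\Big(\frac lN\Big)^{l/2}.
$$
The number of such pairs is at most $(80en/l)^{l/10}\ls(N/l)^{l/4}$. So the probability of failure is at most $\sum_{l\gs1}\theta^{5l/4}<1$. We fix a bijection satisfying (\ref{p2}).

\medskip
\emph{Step 3: the signs.} The functions $i\mapsto\kappa(v_i)$, $v\in E$, are bounded by $1$ and form a VC-subgraph class of index at most $D+2$. Hence for $0<\gamma<1$ their covering numbers at radius $\gamma$, in $L_2$ of any probability measure, are at most $(L/\gamma)^{LD}$ \cite[Section 2.6]{VW}. A bound of the same form follows for the products $i\mapsto\kappa(v_i)\kappa(w_{i'})$. By Dudley's entropy bound for random signs, we can fix the $\sigma_i$ so that
\begin{equation}\label{p3}
\sup_{v,w\in E}\Big|\sum_{i\in J_1}\sigma_i\kappa(v_i)\kappa(w_{i'})\Big|\ls L\sqrt{nD}.
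\end{equation}

\medskip
\emph{Step 4: heavy and light pairs.} Let $v,w,p$ be as in the statement. Put $h=\theta^{-4}\sqrt{p/n}$, so that $h\ls\theta^6<1$. For $i\in J_1$ let $\alpha_i$ be the smaller and $\beta_i$ the larger of $|\kappa(v_i)|$ and $|\kappa(w_{i'})|$. Then $\sum_i\beta_i^2\ls2p$.

For dyadic $r\in[\theta h,1]$, (\ref{p1}) gives $s_r(v)+s_r(w)\ls12\theta^6n\ls\theta^5N$. We may therefore apply (\ref{p2}) to $B_r(v)$ and $B_r(w)$, and we obtain
$$
|\{i:\alpha_i\gs r\}|\ls\theta\big(s_r(v)+s_r(w)\big)+40\big(k_r(v)+k_r(w)\big).
$$
By (\ref{p1}) again,
$$
\sum_{i:\,\alpha_i\gs2\theta h}\alpha_i^2\ls4\sum_{\theta h\ls r\ls1}r^2|\{i:\alpha_i\gs r\}|\ls L\theta p.
$$
If $\beta_i>h$ and $\alpha_i<2\theta h$, then $\alpha_i\ls2\theta\beta_i$. Thus $\sum_{\beta_i>h}\alpha_i^2\ls L\theta p$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{p4}
\sum_{i:\,\beta_i>h}\alpha_i\beta_i\ls L\sqrt\theta\,p.
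\end{equation}
Since $\chi(v_i,w_{i'})\ls2\alpha_i\beta_i^2$, the second sum in (\ref{eq:pair}) is at most $4hp+L\sqrt\theta\,p$.

For the first sum, consider the numbers $h^2\kappa(v_i/h)\kappa(w_{i'}/h)$. They equal $\kappa(v_i)\kappa(w_{i'})$ when $\beta_i\ls h$, and their absolute values never exceed $\alpha_i\beta_i$. By (\ref{p4}), and by (\ref{p3}) applied to $v/h$ and $w/h$, the first term in (\ref{eq:pair}) is at most
$$
Lh^2\sqrt{nD}+L\sqrt\theta\,p=L\theta^2p+L\sqrt\theta\,p.
$$
Since $\sqrt\theta=K^{-1/40}$, this proves (\ref{eq:pair}).
\end{dwd}

Next we check that merging these pairs almost preserves the quantities that appear in Theorem \ref{thm:comp}.

\begin{lema}\label{lem:merge}
In the setting of Proposition \ref{prop:pair} put $\eta=K^{-1/40}$. Let $f:\R^n\to\R^{n-N}$ replace each pair of coordinates $v_i,v_{i'}$ by $v_i+\sigma_iv_{i'}$ and keep the other coordinates. Then
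\begin{equation}\label{m0}
\big|\|f(v)\|_2^2-\|v\|_2^2\big|\ls L\eta\|v\|_2^2,\qquad v\in E.
\end{equation}
Moreover, let $0<p\ls D$, $R\gs1$, and let $(v_t)_{t\in A}$ be a finite family in $E$ with $\Psi(v_t)\ls p$. Then for all $t\in A$ and $a\in\R^A$
\begin{equation}\label{m1}
\Psi(f(v_t))\ls(1+L\eta)p,\qquad\big|\Phi_R(a,(f(v_t)))-\Phi_R(a,(v_t))\big|\ls e^{LR}\eta p.
\end{equation}
\end{lema}
\begin{dwd}
For (\ref{m0}), normalize $\|v\|_2=1$ and use (\ref{eq:pair}) with $w=v$ and $p=1$.

For all real $\alpha,\beta$ we have
\begin{align}
&\psi(\alpha+\beta)\ls\psi(\alpha)+\psi(\beta)+2\kappa(\alpha)\kappa(\beta)+16\chi(\alpha,\beta),\label{e1}\\
&|\kappa(\alpha+\beta)-\kappa(\alpha)-\kappa(\beta)|\ls16\chi(\alpha,\beta).\label{e2}
\end{align}
To see this, let $|\alpha|\gs|\beta|$. If $|\alpha|\ls1/2$, both inequalities hold without the term $16\chi$. Otherwise $16\chi(\alpha,\beta)\gs4|\kappa(\beta)|$. For $|\beta|\ls1$ we then use that $\psi$ is $2$-Lipschitz and $\kappa$ is $1$-Lipschitz. For $|\beta|>1$ we use $|\kappa|\ls1$ and the subadditivity of the square root. The first part of (\ref{m1}) follows from (\ref{e1}) and (\ref{eq:pair}).

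For the second part put $z_t=\kappa(v_t)$ and
$$
G(\xi)=\log\sum_{t\in A}\exp(a_t+R\la z_t,\xi\ra),\qquad\xi\in\R^n.
$$
For $0\ls\rho\ls1$ let $\xi^\rho$ be a random vector of signs in which the pair $(\xi_i^\rho,\xi^\rho_{i'})$ takes the value $(\alpha,\beta)\in\{-1,1\}^2$ with probability $(1+\rho\sigma_i\alpha\beta)/4$. The unpaired signs are symmetric, and the pairs and the unpaired signs are all independent. Put $\phi(\rho)=\E G(\xi^\rho)$.

We have $\phi(0)=\Phi_R(a,(v_t))$. At $\rho=1$ we have $\xi^1_{i'}=\sigma_i\xi^1_i$, so by (\ref{e2}) and (\ref{eq:pair})
$$
|\phi(1)-\Phi_R(a,(f(v_t)))|\ls R\max_t\|f(\kappa(v_t))-\kappa(f(v_t))\|_1\ls LR\eta p.
$$
It remains to bound $\phi'$. Let $\xi^{i,\alpha,\beta}$ be $\xi^\rho$ with the coordinates $i,i'$ replaced by $\alpha,\beta$. Then
\begin{align*}
\phi'(\rho)&=\sum_{i\in J_1}\frac{\sigma_i}4\,\E\sum_{\alpha,\beta=\pm1}\alpha\beta\,G(\xi^{i,\alpha,\beta})\\
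&=\sum_{i\in J_1}\frac{\sigma_i}4\,\E\int_{[-1,1]^2}\partial_i\partial_{i'}G(\xi^{i,\alpha,\beta})\,d\alpha\,d\beta.
\end{align*}

For $\xi\in\R^n$ let $[\,\cdot\,]_\xi$ denote the average over $t$ with weights proportional to $\exp(a_t+R\la z_t,\xi\ra)$, and write $Z_i$ for the function $t\mapsto z_{t,i}$. Then
$$
\partial_i\partial_{i'}G(\xi)=R^2\big([Z_iZ_{i'}]_\xi-[Z_i]_\xi[Z_{i'}]_\xi\big).
$$
Inequality (\ref{eq:pair}) applies to every pair $v_s,v_t$, including $s=t$. Hence
$$
\Big|\sum_{i\in J_1}\sigma_i\partial_i\partial_{i'}G(\xi^\rho)\Big|\ls LR^2\eta p.
$$
The third derivatives are centered third moments, so
$$
|\partial_i^2\partial_{i'}G(\xi)|\ls R^3\big(2[Z_i^2|Z_{i'}|]_\xi+6[Z_i^2]_\xi[|Z_{i'}|]_\xi\big),
$$
and the same holds with $i$ and $i'$ interchanged. Let $\mu_t$ be the normalized weights at the point $\xi^\rho$. Moving two coordinates of $\xi^\rho$ within $[-1,1]$ multiplies each normalized weight by at most $e^{8R}$. By the mean value theorem, $|\partial_i\partial_{i'}G(\xi^{i,\alpha,\beta})-\partial_i\partial_{i'}G(\xi^\rho)|$ is therefore at most
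$$
LR^3e^{16R}\Big(\sum_t\mu_t\chi(v_{t,i},v_{t,i'})+\sum_{s,t}\mu_s\mu_t\chi(v_{s,i},v_{t,i'})\Big).
$$
The weights $\mu_t$ do not depend on $i$, so we may sum over $i$ using (\ref{eq:pair}). This gives $|\phi'(\rho)|\ls e^{LR}\eta p$.
\end{dwd}

We can now prove Theorem \ref{thm:main}.

\begin{dwd}
Put $\gamma=\delta/4$ and
$$
D=2\log\big(2(3/\gamma)^d\big),\qquad M=\lceil L_2/\delta\rceil,\qquad R=2^M,\qquad K_1=e^{L_3R},
$$
where $L_2$ and $L_3$ are large universal constants. Note that $D\gs d$, $R\gs1/\delta$, $K_1\gs K_0$ and $K_1D\ls d\exp\exp(L/\delta)$.

Let $Qz=(\la z,x_i\ra)_{i\ls n}$ and $E=Q(\R^d)$. As long as the current number of coordinates $n_k$ exceeds $K_1D$, apply Proposition \ref{prop:pair} to the current image of $E$ and merge the pairs as in Lemma \ref{lem:merge}. We end with $m\ls K_1D$ coordinates. The composition $f$ of the merging maps has the form $f(v)_j=\sum_{i\in I_j}\sigma_iv_i$ for some partition and signs. Thus $f(Qz)=(\la z,y_j\ra)_{j\ls m}$.

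Since $n_{k+1}\ls\frac45n_k$, the numbers $\eta_k=(n_k/D)^{-1/40}$ of the steps performed satisfy $\sum_k\eta_k\ls LK_1^{-1/40}$. If $L_3$ is large enough then, with the constant $L$ of Lemma \ref{lem:merge},
$$
\prod_k(1+L\eta_k)\ls1+\delta,\qquad\prod_k(1-L\eta_k)\gs1-\delta,\qquad2e^{LR}\sum_k\eta_k\ls1.
$$
The statement about covariances now follows from (\ref{m0}).

Let $p\ls D/2$. By (\ref{m1}) and induction, if $v\in E$ and $\Psi(v)\ls p$, then all successive images of $v$ have $\Psi\ls2p\ls D$. So (\ref{m1}) applies at every step, and the free energy $\Phi_R$ of a finite family of such vectors changes in total by at most $p$. Consequently $f$ satisfies the assumptions of Theorem \ref{thm:comp}, with $C=2$, on every set $T\subset E$ with $|T|\ls(3/\gamma)^d$. No norm has been chosen so far.

It suffices to prove (\ref{eq:main}) for norms, since we may add $\lambda\|\cdot\|_2$ to a seminorm and let $\lambda\to0$. So let $\|\cdot\|$ be a norm and let $F$ be convex and $1$-Lipschitz. Then $F$ is a supremum of affine functions with slopes in the dual unit ball and constant terms at most $F(0)$. The dual unit ball has a $\gamma$-net, in the dual norm, of at most $(3/\gamma)^d$ of its points. Replace each slope by a nearest point of the net. We get a function
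$$
F_\gamma(x)=\max_{z\in Z}(a_z+\la z,x\ra),\qquad|F(x)-F_\gamma(x)|\ls\gamma\|x\|,
$$
where $Z$ is a subset of the net and $a_z\in\R$.

Apply Theorem \ref{thm:comp} to $T=Q(Z)$. If several points $z$ have the same image, we keep the largest $a_z$. Since $b(T)\ls\E\|S\|$, for $L_2$ large enough we obtain
$$
|\E F_\gamma(S')-\E F_\gamma(S)|\ls\frac LM\,\E\|S\|\ls\gamma\E\|S\|.
$$
Therefore
$$
|\E F(S')-\E F(S)|\ls2\gamma\E\|S\|+\gamma\E\|S'\|.
$$
The choice $F=\|\cdot\|$ shows that $\E\|S'\|\ls2\E\|S\|$. Hence the right side is at most $4\gamma\E\|S\|=\delta\E\|S\|$, which is (\ref{eq:main}).
\end{dwd}

\end{document}
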